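# A Short Proof That the Benjamini–Hochberg Procedure Has No Multiplicative FDR Bound for Correlated Gaussian Tests

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lei [2026a] proved that the Benjamini–Hochberg procedure at level $q$, applied to correlated two-sided Gaussian tests, can have false discovery rate $\{1/(2\sqrt{\pi})-o(1)\}\,q\sqrt{\log(1/q)}$ as $q\downarrow0$. We give a short proof, which yields the bound for every $q\in(0,1)$ and without the $o(1)$ term. We place the non-null statistics in finitely many widely separated blocks. A deterministic count of the true discoveries then replaces the analysis of the rejection threshold, and the only random count to be estimated is one binomial variable. The same argument recovers the sharper lower bounds of Lei [2026b].

## 1 Introduction

Let $T\sim N(\boldsymbol\theta,\Sigma)$ in $\mathbb R^m$, where $\Sigma$ is a possibly singular correlation matrix. Write $\phi$, $\Phi$ and $\overline\Phi=1-\Phi$ for the standard normal density, distribution function and upper tail, and put $p(x)=2\overline\Phi(x)$. The hypothesis $H_i:\theta_i=0$ is tested with $P_i=p(|T_i|)$. At level $q\in(0,1)$, the BH procedure [Benjamini and Hochberg, 1995] rejects the hypotheses with the $R$ smallest p-values, where

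$$R=\max\bigl(\{k:P_{(k)}\le qk/m\}\cup\{0\}\bigr).$$

With $V$ denoting the number of true nulls among them, set $\mathrm{FDP}=V/(R\vee1)$ and $\mathrm{FDR}=\mathbb E(\mathrm{FDP})$. Our object is the worst case

$$W(q)=\sup_{m,\,\boldsymbol\theta,\,\Sigma}\mathrm{FDR}(\mathrm{BH}_q).$$

It was long believed that $W(q)\le q$, until Dobriban [2026] showed that $W(0.01)>0.0104$. The main theorem of Lei [2026a, Theorem 1] rules out every bound of the form $W(q)\le Cq$. It states that, for each $\delta>0$ and all sufficiently small $q$,

$$W(q)\ge\Bigl(\frac1{2\sqrt\pi}-\delta\Bigr)q\sqrt{\log(1/q)}.\tag{1}$$

A later version [Lei, 2026b] gives an explicit lower bound $\ell_=(q)$ at every level, and shows that the constant in (1) is optimal among one-factor models. Wei [2026] extends this optimality to any fixed number of factors and proves that $W(q)=O(q\log(1/q))$.

Both of Lei's lower-bound proofs locate the BH threshold. They draw the means at random from a law with a continuous part, prove uniform convergence of the empirical distribution of the p-values, and study where its limit crosses the BH line. In Lei [2026a], crossings at larger p-values are excluded by a hazard-rate comparison for the non-nulls and a density bound for the nulls. In Lei [2026b], the crossing is localized and then shown to be regular by derivative estimates.

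Our proof needs none of these steps, because it never bounds the number of rejections from above. If BH goes beyond the intended cutoff without reaching a new block of non-nulls, all its additional rejections are false. If it does reach a new block, nearly all its rejections must be false. Lemma 2 makes this precise, and Theorem 1 deduces (1) with $\delta=0$ for all $q$. Section 3, which is not needed for (1), recovers $\ell_=(q)$.

The bounds themselves are Lei's, since Theorem 1 also follows from $W\ge\ell_=$. So is the underlying model, in which the nulls load weakly on a common factor and the non-nulls depend on that factor alone. It builds on the opposite loadings used by Dobriban [2026]. Our means and block sizes are a discrete form of those in Lei [2026b, Section 2.5], and the second limit in Lemma 1 is the pointwise case of Lemma 2.11 there. The observation that additional null rejections are harmless appears in Su [2018], whose non-Gaussian adversary chooses the non-null p-values after seeing the nulls. What we add is the use of separated blocks and the counting argument that they permit.

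## 2 Lower bound

### 2.1 Construction

Fix $q\in(0,1)$ throughout, and put $r(x)=m\,p(x)/q$. We use two properties of BH.

**(A)** If $x\ge0$ and at least $r(x)$ statistics satisfy $|T_i|\ge x$, then $R\ge r(x)$.

**(B)** If $H_i$ is rejected, then $R\ge r(|T_i|)$.

For (A), let $s\ge r(x)$ be the number of such statistics. Then $P_{(s)}\le p(x)\le qs/m$, so $R\ge s$. Property (B) restates the inequality $P_i\le qR/m$.

A *design* is a choice of numbers

$$-\infty\le z_1<\dots<z_{K+1}<\infty,\qquad 0<b_1<\dots<b_K,\qquad 0<\gamma_1\le\dots\le\gamma_K<1.$$

Here $\gamma_k$ is the FDP we aim for when the common factor lies in $(z_k,z_{k+1})$. Given a design, a loading $a\in(0,1)$ and a dimension $m$, set

$$\sigma=\sqrt{1-a^2},\qquad w_k=b_k/a,\qquad n_k=\lfloor(1-\gamma_k)\,r(w_k)\rfloor,\qquad n_{K+1}=0.$$

We always take $a$ so small that $p(w_1)<q$ and $w_1+z_2>0$. In particular, $m>n_1\ge\dots\ge n_{K+1}$.

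Let $Z,\varepsilon_1,\varepsilon_2,\dots$ be independent standard normal variables. The vector $T$ consists of $m-n_1$ nulls

$$X_i=aZ+\sigma\varepsilon_i$$

and $K$ blocks of non-nulls, where block $k$ contains $n_k-n_{k+1}$ copies of

$$Y_k=w_k+z_{k+1}-Z.$$

This is a Gaussian vector with unit variances, and every $Y_k$ has positive mean. Blocks $k,\dots,K$ together contain $n_k$ statistics.

### 2.2 Proof of the lower bound

Put $L(b,z)=e^{-b^2/2}\cosh(bz)$. The first lemma contains all that we need about Gaussian tails.

**Lemma 1.** *Fix $b>0$, $d>0$ and $z\in\mathbb R$, and let $w=b/a$. As $a\downarrow0$,*

$$\frac{p(w)}{p(w-d)}\to0,\qquad\frac{\mathbb P(|az+\sigma\varepsilon_1|\ge w)}{p(w)}\to L(b,z).$$

*Proof.* The classical relation $\overline\Phi(x)\sim\phi(x)/x$ gives $\overline\Phi(x)/\overline\Phi(w)\sim e^{(w^2-x^2)/2}$ whenever $w\to\infty$ and $x/w\to1$. Taking $x=w-d$ proves the first limit. The second ratio equals $\{\overline\Phi(x_+)+\overline\Phi(x_-)\}/\{2\overline\Phi(w)\}$ with $x_\pm=(w\mp az)/\sigma$, and

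$$w^2-x_\pm^2=\frac{-b^2\pm2bz-a^2z^2}{\sigma^2}\to-b^2\pm2bz.\qquad\square$$

The second lemma is deterministic.

**Lemma 2.** *Suppose that $z_k<Z<z_{k+1}$ and that*

*(i) at least $\gamma_k\,r(w_k)+1$ nulls satisfy $|X_i|\ge w_k$;*

*(ii) $p(w_j)\le(1-\gamma_k)\,p(|Y_j|)$ for every $j<k$.*

*Then $\mathrm{FDP}\ge\gamma_k$.*

*Proof.* The $n_k$ statistics in blocks $k,\dots,K$ all exceed $w_k$. Together with the nulls in (i), they number at least $r(w_k)$. Hence $R\ge r(w_k)>0$ by (A).

Let $S=R-V$ be the number of rejected non-nulls. If blocks $1,\dots,k-1$ contain no rejection, then

$$S\le n_k\le(1-\gamma_k)\,r(w_k)\le(1-\gamma_k)R.$$

Otherwise, let $j<k$ be the first block that contains a rejection. By (ii) and (B),

$$S\le n_j\le r(w_j)\le(1-\gamma_k)\,r(|Y_j|)\le(1-\gamma_k)R.$$

In both cases $\mathrm{FDP}=1-S/R\ge\gamma_k$. $\square$

**Proposition 1.** *Suppose that a design satisfies*

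$$\gamma_k<qL(b_k,z)\qquad\text{for all }1\le k\le K\text{ and }z_k<z<z_{k+1}.\tag{2}$$

*Then*

$$W(q)\ge\sum_{k=1}^K\gamma_k\,\mathbb P(z_k<Z<z_{k+1}).\tag{3}$$

*Proof.* Fix $k$ and $z\in(z_k,z_{k+1})$, and condition on $Z=z$. For $j<k$ we have $Y_j=w_j-d$ with $d=z-z_{j+1}>0$. By the first limit in Lemma 1, condition (ii) holds for all small $a$, regardless of $m$.

The number $N$ of nulls with $|X_i|\ge w_k$ is conditionally binomial. For fixed $a$ and $m\to\infty$, the weak law of large numbers gives

$$\frac{N-1}{r(w_k)}\ \longrightarrow\ q\,\Bigl\{1-\frac{(1-\gamma_1)\,p(w_1)}q\Bigr\}\,\frac{\mathbb P(|az+\sigma\varepsilon_1|\ge w_k)}{p(w_k)}$$

in probability. The expression in braces is the limiting proportion of nulls, and it tends to one as $a\downarrow0$. By Lemma 1 and (2), the right side therefore tends to $qL(b_k,z)>\gamma_k$. So for each sufficiently small $a$, condition (i) holds with conditional probability tending to one as $m\to\infty$. Lemma 2 now gives

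$$\liminf_{a\downarrow0}\ \liminf_{m\to\infty}\ \mathbb E(\mathrm{FDP}\mid Z=z)\ge\gamma_k.$$

Every model in the construction satisfies $W(q)\ge\int\mathbb E(\mathrm{FDP}\mid Z=z)\,\phi(z)\,dz$. Fatou's lemma, applied first in $m$ and then along a sequence $a\downarrow0$, yields (3). $\square$

**Theorem 1.** *For every $q\in(0,1)$,*

$$W(q)\ge\frac{q\sqrt{\log(1/q)}}{2\sqrt\pi}.$$

*Proof.* Let $u=\sqrt{2\log(1/q)}$. Take any $0<z_1<\dots<z_{K+1}=u$, and put

$$b_k=z_k,\qquad\gamma_k=\tfrac q2\,e^{z_k^2/2}.$$

Both sequences increase and $\gamma_K<1/2$, so this is a design. It satisfies (2) because, for $z>z_k$,

$$qL(z_k,z)>\tfrac q2\,e^{z_kz-z_k^2/2}>\gamma_k.$$

Letting $z_1$ and the mesh of the partition tend to zero in (3), we obtain

$$W(q)\ge\int_0^u\frac q2\,e^{z^2/2}\phi(z)\,dz=\frac{qu}{2\sqrt{2\pi}}=\frac{q\sqrt{\log(1/q)}}{2\sqrt\pi}.\qquad\square$$

**Remark 1** (Nonsingular correlation matrices). As Lei [2026a,b] observes, singularity is inessential. Replace $T$ by $\boldsymbol\theta+\sqrt{1-\eta^2}\,(T-\boldsymbol\theta)+\eta\xi$, with $\xi\sim N(0,I_m)$ independent of $T$ and $0<\eta<1$. The new correlation matrix is positive definite. Almost surely no original p-value equals a critical value $qk/m$, so the rejection set is unchanged for all small $\eta$. By bounded convergence, the FDR tends to its original value as $\eta\downarrow0$.

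## 3 The sharper bound at a fixed level

A different design in Proposition 1 gives Theorem 2.1 of Lei [2026b]. Define

$$M(z)=\sup_{b>0}L(b,z),\qquad\ell_=(q)=q\Phi(1)+\int_1^\infty\min\{1,qM(z)\}\,\phi(z)\,dz.$$

**Theorem 2.** *For every $q\in(0,1)$, we have $W(q)\ge\ell_=(q)>q$.*

*Proof.* For $z>1$ and $b>0$,

$$\frac{\partial}{\partial b}\log L(b,z)=b\,\Bigl\{z^2\,\frac{\tanh(bz)}{bz}-1\Bigr\}.$$

The function $\tanh(t)/t$ decreases strictly from one to zero on $(0,\infty)$. It therefore takes the value $z^{-2}$ at a unique point $t(z)$, which increases with $z$. Thus $L(\cdot,z)$ is maximized at

$$b(z)=t(z)/z=z\tanh t(z),$$

a strictly increasing function of $z$. Moreover $M(z)>L(0,z)=1$, which gives $\ell_=(q)>q$. Note also that $L(b,\cdot)$, and hence $M$, is nondecreasing on $[0,\infty)$.

Fix $\rho\in(0,1)$. Take $z_1=-\infty$ and $1<z_2<\dots<z_{K+1}$, with $K\ge2$. For $2\le k\le K$, put

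$$b_k=b(z_k),\qquad\gamma_k=\rho\min\{1,qM(z_k)\}.$$

Put $\gamma_1=\rho q$, and choose $b_1\in(0,b_2)$ with $e^{-b_1^2/2}>\rho$. This design satisfies (2), since $L(b_1,z)>\rho$ for all $z$, and $L(b_k,z)\ge M(z_k)$ for $k\ge2$ and $z>z_k$.

Now let $z_2\downarrow1$ and $z_{K+1}\uparrow\infty$, with the mesh between them tending to zero. Because $\min\{1,qM\}$ is bounded and monotone on $(1,\infty)$, the right side of (3) tends to $\rho\,\ell_=(q)$. Finally, let $\rho\uparrow1$. $\square$

**Remark 2** (One-sided tests). For $H_i:\theta_i\le0$ and $P_i=\overline\Phi(T_i)$, replace $p$ by $\overline\Phi$ and delete the absolute values. Both lemmas and Proposition 1 then hold, with the same proofs, for $L(b,z)=e^{bz-b^2/2}$. Take $-\infty<z_1<0<z_2$, and for $k\ge2$ put $b_k=z_k$ and $\gamma_k=\rho\min\{1,qe^{z_k^2/2}\}$. Put $\gamma_1=\rho q$, and choose $b_1\in(0,b_2)$ with $L(b_1,z_1)>\rho$. Let $z_1\downarrow-\infty$ and $z_2\downarrow0$, and take the other limits as above. The worst-case one-sided FDR is then at least

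$$\frac q2+\int_0^\infty\min\{1,qe^{z^2/2}\}\,\phi(z)\,dz=\frac q2+\frac{q\sqrt{\log(1/q)}}{\sqrt\pi}+\overline\Phi\bigl(\sqrt{2\log(1/q)}\bigr),$$

which is the bound $\ell_\le(q)$ of Lei [2026b].

## 4 Discussion

The argument is short because there are only finitely many non-null means. For almost every value of the factor, a block $j$ that falls short of its cutoff $w_j$ does so by a positive amount that does not depend on $a$. Far out in the tail, such a gap multiplies the block's p-value by an arbitrarily large factor. BH can then reject the block only by also rejecting many more nulls. With a continuum of means there is no such gap, and the earlier proofs instead follow how far the threshold moves.

We have treated only lower bounds. The matching upper bounds for factor models are in Lei [2026a,b] and Wei [2026]. For unrestricted correlation, the order of $W(q)$ lies between $q\sqrt{\log(1/q)}$ and $q\log(1/q)$, and Lei [2026b] conjectures that the bound in Theorem 1 is asymptotically exact.
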